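\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Hiding Hilbert Space in the Heat Kernel: A Ricci Limit Space Whose Diffusion Distance Has No Finite-Dimensional Bi-Lipschitz Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion maps and Gaussian process embeddings both aim to reproduce the diffusion distance in a dimension governed by the intrinsic geometry of the data. We show that, with bounded relative error, this can be impossible for every method.

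We construct a compact three-dimensional space whose diffusion distance, at each time, contains every finite Euclidean metric up to rescaling and arbitrarily small distortion. The space is bi-Lipschitz to the round sphere, is smooth away from one point, and is a noncollapsed limit of manifolds of nonnegative Ricci curvature. The copies occur at very small scales near the singular point.

It follows that this diffusion distance has no bi-Lipschitz embedding in any $\R^k$, and that sketching the heat kernel uses the optimal order of dimension for its worst-case finite subsets.
\end{abstract}

\section{Introduction}

Manifold learning rests on the expectation that data of low intrinsic dimension can be described faithfully with few coordinates. For methods based on the heat kernel, the quantity to be preserved is the diffusion distance \cite{CL}. This is the straight-line distance between points after they are mapped into Hilbert space by all the eigenfunctions of the Laplacian \cite{BBG}. The practical question is how many of these infinitely many dimensions are needed.

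Diffusion maps keep the first few. Gilbert and O'Neill \cite{GO}, building on \cite{AKTW}, proposed to sketch the heat kernel instead, so that each coordinate is a realization of a Gaussian process. They bound the additive error of the sketch, and they compare the two methods experimentally by their bi-Lipschitz distortion of the diffusion distance. They also suggest that the method may succeed on general spaces with a well-behaved heat kernel. In particular, the diffusion distance might fit in Euclidean space even when the original distance does not, as for the Heisenberg group.

This raises a question which comes before any choice of algorithm. If a space is low-dimensional and its heat kernel is well-behaved, does its diffusion distance admit a bi-Lipschitz embedding in some $\R^k$? On a smooth closed manifold it does, by compactness. One would hope for a bound on $k$ and on the distortion in terms of the quantities that control the heat kernel: dimension, a lower bound on Ricci curvature, diameter and volume.

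We show that the answer is negative, in the strongest metric sense. Theorem \ref{thm:main} gives a three-dimensional noncollapsed Ricci limit space whose heat kernel embedding contains a translated and rescaled approximate copy of every finite subset of Hilbert space. The geodesic distance of this space embeds in $\R^4$, so the situation is the reverse of that hoped for on the Heisenberg group. The same points can even display unrelated Euclidean configurations at different diffusion times (Corollary \ref{cor:times}). Thus low intrinsic dimension gives no improvement on the Johnson--Lindenstrauss bound for worst-case subsets (Corollary \ref{cor:reduction}).

The obstruction concerns relative error at very small distances, and it does not conflict with the additive estimates of \cite{GO}. Gaussian process embeddings of our space into $\R^7$ remain injective and bi-H\"older (Proposition \ref{prop:holder}). We make no claim about surfaces or about lower bounds on sectional curvature.

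We now describe the closest earlier work. Bates \cite{Bates} and Portegies \cite{Portegies} bound the number of eigenfunctions needed to embed a manifold when the injectivity radius is also controlled. The heat kernel embedding of a compact RCD space is Lipschitz and injective \cite{AHPT}. It need not be bi-Lipschitz for the geodesic distance, and Honda and Sire \cite{HS} characterize, for noncollapsed spaces, when it is at all small times. That failure already occurs on an interval and does not prevent the diffusion distance itself from embedding. Relative-error embeddings for the ambient Gaussian kernel on submanifolds are studied in \cite{DD}. The recent solution of the Lang--Plaut problem \cite{OA1} concerns doubling subsets of Hilbert space, whereas our diffusion distance is not doubling.

Our construction borrows two ideas. Cones with slowly varying cross-sections and nonnegative Ricci curvature go back to Perelman \cite{Perelman} and Colding and Naber \cite{CN}. Forcing a solution to decay by passing it from one mode to another goes back to the counterexamples to unique continuation of Pli\'s and Miller \cite{Plis,Miller}. In the Ricci setting, harmonic functions with unexpected decay, growth or frequency are constructed in \cite{DZ,OA2,Freq}. We use these ideas to build a \emph{screen}, behind which every low-frequency eigenfunction is radial to high accuracy. Behind the screen, a much smaller change of the metric then writes prescribed polynomials of the eigenvalue into the values of all these eigenfunctions at once.

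In Section \ref{sec:theory}, we state the main theorem and derive its consequences for embeddings. Section \ref{sec:necks} introduces the pieces from which the space is made. Section \ref{sec:screen} builds the screen, and Section \ref{sec:construction} uses it to prove the main theorem.

\section{Continuous Theory of Diffusion Distances}\label{sec:theory}

\subsection{Diffusion Maps and Gaussian Process Embeddings}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ on a compact connected space, with orthonormal eigenfunctions $\varphi_l$. The heat kernel embedding and the diffusion distance are
\[
\Phi_t(x)=(e^{-\lambda_lt}\varphi_l(x))_{l\ge1}\in\ell^2,\qquad D_t(x,y)=\|\Phi_t(x)-\Phi_t(y)\|.
\]
Diffusion maps truncate $\Phi_t$. The Gaussian process embedding of \cite{GO} is, up to a translation,
\[
h^k=k^{-1/2}(f_1,\ldots,f_k),\qquad f_i=\sum_{l\ge1}\xi_{il}e^{-\lambda_lt}\varphi_l,
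\]
with i.i.d.\ standard normal $\xi_{il}$. The \emph{distortion} of a map between metric spaces is its largest dilation divided by its smallest. We write $A_tz=(e^{-\lambda_lt}z_l)_{l\ge1}$ for a sequence $z$.

We will work with measurable Riemannian metrics on $S^3$ satisfying
\begin{equation}\label{eq:elliptic}
C_0^{-1}g_{S^3}\le g\le C_0g_{S^3}
\end{equation}
for one fixed constant $C_0$. The Laplacian is defined by the Dirichlet form. The min-max principle and the De Giorgi--Nash--Moser estimates \cite[Chapter 8]{GT} give
\begin{equation}\label{eq:DGN}
\lambda_l\asymp l^{2/3},\qquad \|\varphi_l\|_{C^\vartheta}\le C(1+\lambda_l)^C,
\end{equation}
with $\vartheta>0$ and all constants depending only on $C_0$. If such metrics converge in $L^1$, then their eigenvalues converge, and along a subsequence their eigenfunctions converge uniformly to an orthonormal eigenbasis of the limit. In particular, $D_t$ converges. We refer to these standard facts as \emph{spectral continuity}.

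\subsection{A Universal Diffusion Distance}

\begin{theorem}\label{thm:main}
There is a metric $g$ on $S^3$, smooth away from one point $p$, such that $X=(S^3,g)$ has the following properties.
\begin{enumerate}
\item The metric satisfies \eqref{eq:elliptic}, and $\Ric\ge0$ away from $p$. It is the limit, in $L^1$ and in the measured Gromov--Hausdorff sense, of smooth metrics on $S^3$ satisfying \eqref{eq:elliptic} and $\Ric\ge0$.
\item The eigenvalues are simple. For any finitely supported sequences $z_1,\ldots,z_n$, there are points $x_1^m,\ldots,x_n^m\in X$ and numbers $\kappa_m>0$ such that, for every $t>0$ and all $i,j$,
\[
\frac{\Phi_t(x_i^m)-\Phi_t(x_j^m)}{\kappa_m}\longrightarrow A_t(z_i-z_j)\quad\text{in }\ell^2\text{ as }m\to\infty.
\]
\end{enumerate}
\end{theorem}

Since $A_t$ is a bijection on finitely supported sequences, the limit configuration at any one time is arbitrary among them. The proof occupies Sections \ref{sec:necks}--\ref{sec:construction}. We first record the consequences.

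\begin{corollary}\label{cor:times}
Let $0<t_1<\cdots<t_q$ and $\eps>0$. For each $j\le q$, let $y_1^j,\ldots,y_n^j$ be distinct points of a Hilbert space. Then there are $x_1,\ldots,x_n\in X$ such that, for every $j$, the map $y_i^j\mapsto x_i\in(X,D_{t_j})$ has distortion less than $1+\eps$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to find finitely supported $z_i$ for which each map $y_i^j\mapsto A_{t_j}z_i$ has distortion less than $1+\eps$. Start from $z_i=0$ and use downward induction on $j$.

Suppose the times after $t_j$ have been dealt with. Put $\delta=t_{j+1}-t_j$, or $\delta=1$ if $j=q$. Place the $y_i^j$ isometrically in $n$ coordinates of $\ell^2$ whose eigenvalues exceed a large number $\lambda$, and add $e^{\lambda\delta/2}A_{t_j}^{-1}y_i^j$ to $z_i$. As $\lambda\to\infty$, the new terms dominate at time $t_j$. At times $t\ge t_j+\delta$ they are $O(e^{-\lambda\delta/2})$.
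\end{proof}

\subsection{Challenges for Every Embedding}

\begin{corollary}\label{cor:reduction}
Fix $t>0$.
\begin{enumerate}
\item The space $(X,D_t)$ is not doubling and has no bi-Lipschitz embedding in any $\R^k$. For fixed $k$, the least distortion with which $n$ i.i.d.\ uniform samples from $X$ embed in $\R^k$ tends to infinity almost surely.
\item For large $n$ and $n^{-0.49}\le\eps\le1/10$, some $n$-point subset of $(X,D_t)$ requires dimension $\Omega(\eps^{-2}\log n)$ for distortion $1+\eps$. On every $n$-point subset, $h^k$ achieves this distortion with probability at least $1/2$ for some $k=O(\eps^{-2}\log n)$.
\item For each $d\ge3$ there are $v,R>0$ with the following property. For all $k$ and $L$, there is a smooth closed $d$-manifold with $\Ric\ge0$, volume at least $v$ and diameter at most $R$ whose distance $D_t$ has no embedding in $\R^k$ of distortion at most $L$.
\end{enumerate}
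\end{corollary}

\begin{proof}
By Corollary \ref{cor:times}, $(X,D_t)$ contains arbitrarily many points whose mutual distances agree within a factor of $2$. It is therefore not doubling. By volume comparison, a map of $n$ such points into $\R^k$ with distortion $L$ satisfies $n\le(4L+1)^k$. Such configurations persist when the points are moved slightly, and an infinite sample is almost surely dense. This proves the first part.

In the stated range, Larsen and Nelson \cite{LN} give $n$-point Euclidean sets that need dimension $\Omega(\eps^{-2}\log n)$ for distortion $1+3\eps$. Apply Corollary \ref{cor:times} to these sets. The upper bound is the Johnson--Lindenstrauss lemma \cite{JL}, because $\|h^k(x)-h^k(y)\|^2$ has the law of $D_t(x,y)^2\chi_k^2/k$.

For $d=3$, the last part follows by applying spectral continuity to the smooth metrics in Theorem \ref{thm:main}. For $d>3$, take the product with a fixed flat torus. On a slice, this multiplies $D_t$ by a constant.
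\end{proof}

\subsection{What the Sketch Still Preserves}

For comparison, a H\"older loss removes the obstruction. The following is an application of the covering argument of Hunt and Kaloshin \cite{HK}.

\begin{proposition}\label{prop:holder}
Consider a closed connected $d$-manifold, $d\ge2$, with $\Ric\ge-K$, diameter at most $R$ and normalized volume, or a measured Gromov--Hausdorff limit of such manifolds. Let $k>2d$, $\theta>k/(k-2d)$ and $\eta>0$. With probability at least $1-\eta$, all $x\ne y$ satisfy
\[
cD_t(x,y)^\theta\le\|h^k(x)-h^k(y)\|\le CD_t(x,y)\sqrt{\log(2+1/D_t(x,y))},
\]
where $c,C>0$ depend only on $d,K,R,t,k,\theta,\eta$.
\end{proposition}

\begin{proof}
These spaces satisfy $\lambda_l\ge cl^{2/d}$ and $\operatorname{Lip}\varphi_l\le C\lambda_l^{(d+2)/4}$ \cite{AHPT}. Hence $D_t$ is bounded and the Lipschitz constant of $h^k$ has bounded expectation. Outside probability $\eta/3$, that constant is at most some uniform $B$.

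For a dyadic number $u$, consider the pairs with $u/2<D_t\le u$. By Bishop--Gromov, we can choose $C\delta^{-2d}$ of them so that every other such pair is within geodesic distance $2\delta$ of a chosen one in each entry.

First take $\delta=\eps u^\theta$. The probability that a chosen pair is mapped within distance $5B\delta$ is at most
\[
C\delta^{-2d}(B\delta/u)^k=CB^k\eps^{k-2d}u^{\theta(k-2d)-k}.
\]
For small $\eps$, the sum over $u$ is less than $\eta/3$. Off these events, every pair at scale $u$ is mapped at least $B\delta$ apart.

Next take $\delta=u$. A chosen pair is mapped more than $Au\sqrt{\log(2+1/u)}$ apart with probability at most $C(2+1/u)^{-cA^2}$. For large $A$, a union bound gives the upper estimate.
\end{proof}

\section{Cones and Necks}\label{sec:necks}

\subsection{Cross-Sections}

We will repeatedly use one observation. In dimension at least two, the symmetric product of two nonzero covectors has a null vector, so its trace-free part is nonzero. By unique continuation \cite{Aronszajn}, a nonconstant solution of $\Delta u+\lambda u=0$ on a connected smooth manifold has $du\ne0$ on a dense open set. For two such functions, possibly with different $\lambda$, we conclude that
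\begin{equation}\label{eq:tracefree}
(du\odot dv)^\circ\ne0\quad\text{on a dense open set},
\end{equation}
where $\circ$ denotes the trace-free part.

If $\Theta$ is a trace-free symmetric endomorphism field, the perturbation $ge^{\eps\Theta}$ preserves the volume measure. It changes the Dirichlet form by $-\eps\int\langle\Theta\nabla u,\nabla v\rangle$ to first order. Suppose $u,v$ are orthonormal eigenfunctions with the same positive eigenvalue, and let $\Theta$ be a nonzero nonnegative cutoff times $(d(u+v)\odot d(u-v))^\circ$. By \eqref{eq:tracefree}, the first variation is not scalar on the eigenspace, so the eigenvalue splits. Repeating this, as in \cite{Uhlenbeck}, makes any finite number of eigenvalues simple by an arbitrarily small perturbation in a prescribed open set.

Let $\gamma_0$ be the round metric on $S^2$, with area measure $dA$. A \emph{cross-section} is a smooth metric on $S^2$ with the same area measure. In terms of the height $z$ and the longitude $\phi$, put
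\[
\gamma_\tau=\frac{dz^2}{F_\tau}+F_\tau\,d\phi^2,\qquad F_\tau(z)=\frac{1-z^2}{1+\tau(1-z^2)},\qquad0\le\tau\le100.
\]
These are cross-sections. They are smooth at the poles because
\[
\gamma_\tau=\gamma_0+\tau\,dz^2-\frac{\tau\,((1-z^2)d\phi)^2}{1+\tau(1-z^2)},
\]
and their Gauss curvature $-F_\tau''/2$ is positive. Fix $K_0\in(0,1)$ and $C_1$ so that the class
\[
\mathcal H=\{\text{cross-sections }\gamma:\ K_\gamma>K_0,\ C_1^{-1}\gamma_0<\gamma<C_1\gamma_0\}
\]
contains all the $\gamma_\tau$.

We denote the positive eigenvalues of a cross-section by $\mu_l$ and its orthonormal eigenfunctions by $Y_l$. Let $\sigma_1,\sigma_2,\sigma_3$ be the coordinate reflections, with $\sigma_3$ reversing $z$. A cross-section is \emph{symmetric} if it is invariant under all three.

\begin{lemma}\label{lem:needle}
For every $N$ there is a symmetric $\gamma^\sharp\in\mathcal H$, joined to $\gamma_0$ through symmetric elements of $\mathcal H$, with $\mu_1<\cdots<\mu_{N+1}$ and the following property. For each $j\le N$, the reflections $\sigma_1$ and $\sigma_3$ have different traces on $\operatorname{span}(Y_1,\ldots,Y_j)$.
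\end{lemma}

\begin{proof}
Apply the splitting argument to $\gamma_{100}$, with $u,v$ even or odd under each reflection and with no cutoff. The tensor $\Theta$ is then invariant, so we obtain symmetric cross-sections arbitrarily close to $\gamma_{100}$ with $\mu_1<\cdots<\mu_{N+1}$.

Let $\mu=\mu_j(\gamma_{100})$, and let $\mathcal V_{<\mu}\subset\mathcal V_{\le\mu}$ be the spectral subspaces of $\gamma_{100}$, including the constants. As the perturbation shrinks, $\operatorname{span}(1,Y_1,\ldots,Y_j)$ converges along a subsequence to an invariant space $V$ between these two. Traces of reflections are integers, so it suffices to show that $\operatorname{tr}_V(\sigma_1-\sigma_3)>0$ for every such $V$.

Separate variables. For each angular frequency $\ell$, the problem in $z$ has simple eigenvalues, and its eigenfunctions are alternately even and odd, starting with even. Let $\ell_*$ be the largest frequency occurring in $\mathcal V_{\le\mu}$. If $\ell_*=0$, then $V=\mathcal V_{\le\mu}$ consists of functions of $z$ and contains an odd one, which gives the claim.

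Suppose $\ell_*\ge1$. Since $1/F_{100}\ge101$, we have $\mu\ge101\ell_*^2\ge9\ell_*(9\ell_*+1)$. Since $F_{100}\le1-z^2$, comparison with the round sphere gives at least $9\ell_*+1$ eigenfunctions of frequency zero in $\mathcal V_{\le\mu}$. Their number is the trace of $\sigma_1$ on $\mathcal V_{\le\mu}$. The trace of $\sigma_3$ there is at most $2\ell_*+1$, and so is the multiplicity of $\mu$. Therefore
\[
\operatorname{tr}_V(\sigma_1-\sigma_3)\ge9\ell_*+1-3(2\ell_*+1)>0.\qedhere
\]
\end{proof}

\subsection{Ricci Curvature}

Write points of $\R^3\setminus\{0\}$ as $x=e^s\xi$ with $\xi\in S^2$, and consider
\begin{equation}\label{eq:neck}
g=e^{2s}\bigl(a(s)^{-2}ds^2+\gamma_s\bigr).
\end{equation}
We require that $\gamma_s\in\mathcal H$ and that the \emph{slope} $a(s)$ lie in $I_*=(\sqrt{K_0}/4,\sqrt{K_0}/2)$. These metrics are uniformly comparable to the Euclidean one. Translating $s$ rescales the metric.

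If $a$ and $\gamma$ are constant, we call $g$ the \emph{cone} $(a,\gamma)$. It is \emph{round} if $\gamma=\gamma_0$. A \emph{neck} is a metric \eqref{eq:neck} with $\Ric\ge0$ which equals an \emph{outer cone} for $s\gg0$ and an \emph{inner cone} for $s\ll0$. Its \emph{cost} is the inner slope minus the outer slope. Costs will always be chosen small enough for the slopes to stay in $I_*$.

Let dots denote $s$-derivatives, and put $B=\frac12\gamma^{-1}\dot\gamma$, which is trace-free. The spheres have unit normal $e_0=ae^{-s}\partial_s$ and shape operator $ae^{-s}(I+B)$. The Riccati, Codazzi and Gauss equations give
\begin{equation}\label{eq:ricci}
\begin{aligned}
e^{2s}\Ric(e_0,e_0)&=-2a\dot a-a^2|B|^2,\\
e^{2s}\bigl|\Ric(e_0,\cdot)|_{TS^2}\bigr|&=a|\dv_\gamma B|,\\
e^{2s}\Ric|_{TS^2}&=K_\gamma I-(a^2+a\dot a)(I+B)-a^2\dot B.
\end{aligned}
\end{equation}
The last expression is at least $K_0/2$ when $\dot a$, $B$ and $\dot B$ are small. Thus there is $\eta_0>0$ such that $\Ric\ge0$ wherever
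\begin{equation}\label{eq:criterion}
|\dot a|+|B|+|\dot B|\le\eta_0\quad\text{and}\quad|B|^2+|\dv_\gamma B|^2\le-\eta_0\dot a.
\end{equation}

\begin{lemma}\label{lem:slow}
Given a smooth path in $\mathcal H$ and an outer slope $a\in I_*$, there is a neck traversing the path with any sufficiently small positive cost.
\end{lemma}

\begin{proof}
Parametrize the path as $\gamma(s)$, constant for $|s|\ge1$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,-2]$, $\chi=0$ on $[2,\infty)$ and $\chi'<0$ on $[-1,1]$. Use the cross-sections $\gamma(s/T)$ and the slope $a+T^{-1/2}\chi(s/T)$. Where the path moves, $-\dot a\ge cT^{-3/2}$, while $|B|^2+|\dv B|^2=O(T^{-2})$. So \eqref{eq:criterion} holds for large $T$.
\end{proof}

We keep this function $\chi$ for later use.

\subsection{Transfer Matrices}

The energy and the volume measure of \eqref{eq:neck} are
\[
\int e^s\bigl(a\dot u^2+a^{-1}|\nabla_\gamma u|^2\bigr)\,ds\,dA\qquad\text{and}\qquad e^{3s}a^{-1}\,ds\,dA.
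\]
Because $dA$ does not depend on $s$, the Laplacian preserves radial functions. It also preserves functions with mean zero on every sphere, which we call \emph{angular}. Let $E_u(s)$ denote the energy of $u$ in $\{|x|<e^s\}$. All equations on balls are understood weakly, including at the origin. We write $\dot H^1$ for the completion of $C_c^\infty(\R^3)$ in the energy norm.

On a conical region, an angular harmonic function has the form
\begin{equation}\label{eq:modes}
u=\sum_{l\ge1}\bigl(b_l^+e^{\alpha_ls}+b_l^-e^{-(1+\alpha_l)s}\bigr)Y_l,\qquad\alpha_l=\nu_l-\tfrac12,\quad\nu_l=\sqrt{\tfrac14+\mu_l/a^2}.
\end{equation}
Here $\alpha_l\asymp\sqrt l$ uniformly over all cones. Applying $\partial_s+1+\alpha_l$ to the $l$-th mode shows that, if the region contains $S-1\le s\le S$, then
\begin{equation}\label{eq:coefficient}
|b_l^+|\le Ce^{-\nu_l(S-1)}E_u(S)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:transfer}
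Let $Q$ be a neck which is conical for $|s|\ge s_0$. For each outer mode $Y_l$ there is a unique angular harmonic function $u_l$ on $\R^3$ whose growing part in the outer cone is $e^{\alpha_ls}Y_l$. It satisfies $E_{u_l}(s_0)^{1/2}\le Ce^{C\alpha_l}$. If $S$ is large and $u$ is angular and harmonic on $\{s<S\}$, with outer coefficients $b_l^+$, then $u=\sum_lb_l^+u_l$ on $\{s<s_0\}$.
\end{lemma}

\begin{proof}
Let $\omega(s)$ be a cutoff vanishing for $s\le s_0$ and equal to $1$ for $s\ge s_0+1$. Put $u_l=\omega e^{\alpha_ls}Y_l+\tilde u_l$. The equation for $\tilde u_l$ has a compactly supported source of size at most $Ce^{C\alpha_l}$, and Lax--Milgram gives a unique solution in $\dot H^1$.

For large $S$, \eqref{eq:coefficient} shows that $\sum b_l^+\tilde u_l$ converges in $\dot H^1$. The function $u-\omega\sum b_l^+e^{\alpha_ls}Y_l$ extends outward, by its decaying series, to an element of $\dot H^1$ with the same source. The two are therefore equal.
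\end{proof}

Using primes for the inner cone, write there
\[
u_l=\sum_iT_{il}e^{\alpha_i's}Y_i'.
\]
We call $T$ the \emph{transfer matrix} of $Q$. For fixed $i$, the lemma gives $|T_{il}|\le Ce^{C\alpha_l}$.

\section{Screening the Angular Modes}\label{sec:screen}

Fix a positive integer $\Lambda$. Choose $M$ so that $\alpha_{M+1}\ge\Lambda$ on every cone, put $N=2M$, and take $\gamma^\sharp$ from Lemma \ref{lem:needle}.

A cone is \emph{good} if its cross-section is $O^*\gamma^\sharp$ for some $O\in O(3)$ and the distinct values among its $\nu_l$ are linearly independent over $\mathbb Q$. We use the modes $Y_l\circ O$ on such a cone. The independence condition excludes only countably many slopes. Indeed, the functions $y\mapsto\sqrt{1/4+\mu y}$ have distinct branch points, so a nontrivial finite combination of them has isolated zeros. For a neck between good cones, let $\hat T$ be the leading $N\times N$ block of $T$.

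\begin{proposition}\label{prop:block}
From every good outer cone there are necks to a good inner cone, of arbitrarily small cost, with $T_{il}=0$ for all $i,l\le M$. For each such neck and all large $S$, every angular harmonic function on $\{s<S\}$ satisfies
\begin{equation}\label{eq:decay}
E_u(-S)^{1/2}\le Ce^{-\Lambda S}E_u(S)^{1/2},
\end{equation}
with $C$ independent of $S$ and $u$.
\end{proposition}

To prove this, we show that $\hat T$ can be made to permute the modes arbitrarily, up to triangular factors.

\subsection{Adjusting a Neck}

\begin{lemma}\label{lem:adjust}
Let $Q$ be a neck between good cones, with $\hat T(Q)=A$. There is a continuous family of necks $Q_Z$, indexed by the matrices $Z$ in a closed ball about $A$, such that
\[
\hat T(Q_Z)=\Gamma_ZZ,
\]
where $\Gamma_Z$ is positive diagonal and continuous in $Z$. These necks are conical outside a common compact interval. They have the outer cone of $Q$ and a common good inner cone, and the additional cost can be made arbitrarily small.
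\end{lemma}

\begin{proof}
In this proof, $a,\gamma,\alpha_l,\nu_l,Y_l$ refer to the inner cone. Translate $s$ so that this cone contains $\{s\le3\}$, which only rescales the rows and columns of the transfer matrix. We will replace $a$ by $a+\delta\chi(s)$ and $\gamma$ by $\gamma e^\Theta$, where $\Theta$ is trace-free and supported in $|s|<1$.

The entry $T_{ij}$ is the value on $u_j$ of the functional
\[
u\mapsto e^{3\alpha_i}\int u(-3,\cdot)Y_i\,dA.
\]
By the construction of $u_j$, it depends smoothly on $\delta$ and on finite-dimensional families of $\Theta$. At $\delta=0$, $\Theta=0$, let $G_i\in\dot H^1$ represent this functional with respect to the energy. The first variation in $\Theta$ is
\[
T_{ij}'(\Theta)=\int e^sa^{-1}\langle\Theta\nabla_\gamma u_j,\nabla_\gamma G_i\rangle\,ds\,dA.
\]
For $-3<s<3$, the function $G_i$ is a nonzero multiple of $e^{-(1+\alpha_i)s}Y_i$ plus a series in the growing modes, which converges for all $s<3$.

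We claim that $(\Theta,\Gamma')\mapsto\hat T'(\Theta)-\Gamma'A$, with $\Gamma'$ diagonal, maps onto all $N\times N$ matrices. Suppose $(c_{ij})$ annihilates its image, and put $v_i=\sum_jc_{ij}u_j$. Varying $\Gamma'$ shows that $v_i$ has no $Y_i$ component in the inner cone. Varying $\Theta$ shows that
\[
\sum_{i\le N}(dv_i\odot dG_i)^\circ=0\quad\text{for }|s|<1,
\]
where $d$ is taken along $S^2$.

After multiplication by $e^s$, the left side is an absolutely convergent series of exponentials in $s$, with exponents $\nu_l-\nu_i$ and $\nu_l+\nu_{l'}$. These form a discrete set which is bounded below. Continuing the series analytically and letting $s\to-\infty$, we see that the coefficient of each exponent vanishes.

Because the cone is good, a nonzero exponent $\nu_l-\nu_i$ arises in just one way. Its coefficient is a nonzero multiple of $(dY\odot dY_i)^\circ$, where $Y$ is the component of $v_i$ in the eigenspace of $\mu_l$. By \eqref{eq:tracefree}, $Y=0$. Thus $v_i$ vanishes on the inner cone, and then everywhere by unique continuation. The $u_j$ are linearly independent, so $c_{ij}=0$. This proves the claim.

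The implicit function theorem now solves $\hat T=\Gamma Z$ with $\Theta$ in a fixed finite-dimensional space and
\[
\|\Theta\|+\|\Gamma-I\|\le C(\delta+\|Z-A\|).
\]
Restrict to $\|Z-A\|\le\delta$. On $|s|\le1$ we then have $|B|^2+|\dv B|^2=O(\delta^2)$ and $-\dot a\ge c\delta$, so \eqref{eq:criterion} holds for small $\delta>0$. Choose such a $\delta$ for which the new inner cone is good, and undo the translation.
\end{proof}

\subsection{Permuting the Modes}

Let $\mathcal L$ and $\mathcal U$ be the groups of invertible lower and upper triangular $N\times N$ matrices. By the Bruhat decomposition, each invertible matrix belongs to $\mathcal LW\mathcal U$ for a unique permutation matrix $W$. Its $j$-th leading minor is nonzero exactly when $W$ preserves $\{1,\ldots,j\}$.

We call $W$ \emph{realizable} if from every good outer cone there are necks of arbitrarily small cost, with good inner cone, such that $\hat T\in\mathcal LW\mathcal U$.

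\begin{lemma}\label{lem:transposition}
Each transposition $(j,j+1)$, $j<N$, is realizable.
\end{lemma}

\begin{proof}
After an orthogonal change of coordinates, the outer cross-section is $\gamma^\sharp$. Let $O$ exchange the first and third coordinates. Lemma \ref{lem:slow} gives a neck that runs through symmetric cross-sections from $\gamma^\sharp$ to $\gamma_0$ and then to $O^*\gamma^\sharp$. Choose its cost so that the inner cone is good.

The reflection $\sigma_3$ is an isometry of this neck. So, for $i,l\le N$, the entry $T_{il}$ vanishes unless $Y_i\circ O$ and $Y_l$ have the same $\sigma_3$-parity. The $\sigma_3$-parity of $Y_i\circ O$ is the $\sigma_1$-parity of $Y_i$. By Lemma \ref{lem:needle}, the leading $j\times j$ block of $A=\hat T$ has different numbers of odd rows and odd columns. It is therefore singular.

Arbitrarily close to $A$ there is a matrix whose $j$-th leading minor vanishes and whose other leading minors do not. To see this, first perturb $A$ so that its leading $j\times j$ block has a null vector with last entry $1$. The matrices whose leading block kills this vector form a linear space. That space contains the transposition $(j,j+1)$ multiplied on the right by a unipotent upper triangular matrix. Hence none of the other leading minors vanishes identically on it, and a generic element will do.

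Such a matrix belongs to $\mathcal L(j,j+1)\mathcal U$. Now apply Lemma \ref{lem:adjust}.
\end{proof}

\begin{lemma}\label{lem:product}
If $W$ and $W'$ are realizable, then so is $W'W$.
\end{lemma}

\begin{proof}
Take a neck with matrix $A=LWU$ and apply Lemma \ref{lem:adjust} to obtain a family $Q_Z$. Starting from their common inner cone, take a neck with matrix $A'=L'W'U'$ and obtain a family $Q'_{Z'}$ in the same way. We may assume that $L$ and $U'$ are unipotent, and that $Z'$ is invertible throughout its ball. Translate $Q'_{Z'}$ by $-S$ and glue it into the inner cone of $Q_Z$. The result is a neck whose cost is the sum of the two costs.

For $j\le N$, let $b_{lj}$ be the growing coefficients in the middle cone of the function $u_j$ of the glued neck. Let $\alpha_l$ be the exponents of the middle cone. The glued metric differs from $Q_Z$ only in a ball of radius $Ce^{-S}$. So the two versions of $u_j$ differ by a function whose energy tends to zero as $S\to\infty$. By \eqref{eq:coefficient},
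\[
|b_{lj}|\le Ce^{C\alpha_l}\quad\text{for all }l,\qquad b_{lj}\to T_{lj}(Q_Z)\quad\text{for }l\le N,
\]
uniformly in $Z$ and $Z'$.

Apply Lemma \ref{lem:transfer} to $Q'_{Z'}$. Up to a positive factor in each row, the transfer matrix of the glued neck has entries
\[
\sum_lT_{il}(Q'_{Z'})e^{-\alpha_lS}b_{lj}.
\]
The terms with $l>N$ contribute $O(e^{-\alpha_{N+1}S})=o(e^{-\alpha_NS})$. Put $\mathsf D=\diag(e^{-\alpha_lS})_{l\le N}\,\Gamma_Z$. Up to positive row factors, the leading block is therefore
\begin{equation}\label{eq:glued}
Z'\mathsf D\bigl(Z+R_S(Z,Z')\bigr),
\end{equation}
where $R_S$ is continuous and tends uniformly to zero.

Since $\alpha_1<\cdots<\alpha_N$, both $\mathsf DL^{-1}\mathsf D^{-1}$ and $\mathsf D^{-1}U'^{-1}\mathsf D$ tend to $I$, uniformly in $Z$. Set
\[
Z'(Z)=L'W'(\mathsf DL^{-1}\mathsf D^{-1})U',
\]
which tends to $A'$. For large $S$, Brouwer's theorem gives a solution $Z$ in the parameter ball of
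\[
Z=(\mathsf D^{-1}U'^{-1}\mathsf D)A-R_S(Z,Z'(Z)).
\]
With these choices, \eqref{eq:glued} equals $L'W'\mathsf DWU\in\mathcal LW'W\mathcal U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
By the last two lemmas, the permutation exchanging $\{1,\ldots,M\}$ with $\{M+1,\ldots,2M\}$ is realizable. Its leading $M\times M$ block is zero, and the same is true of every matrix in its double coset.

Expand $u=\sum b_l^+u_l$ by Lemma \ref{lem:transfer}. For $l\le M$, the inner expansion of $u_l$ contains only exponents at least $\Lambda$, so $E_{u_l}(-S)^{1/2}\le Ce^{-\Lambda S}$. Also $|b_l^+|\le CE_u(S)^{1/2}$. For $l>M$, \eqref{eq:coefficient} gives
\[
|b_l^+|E_{u_l}(-S)^{1/2}\le Ce^{-\alpha_l(S-C)}E_u(S)^{1/2}.
\]
Summing over $l$ proves \eqref{eq:decay}.
\end{proof}

\subsection{The Screen}

We now chain these necks together and allow a nonzero eigenvalue.

\begin{proposition}\label{prop:screen}
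Fix a round outer cone and $\Lambda\in\mathbb N$. For large $S$, put
\[
\rho=e^{-\Lambda S},\qquad r=e^{-(3\Lambda+5)S}.
\]
There is a neck which equals the given cone for $|x|\ge\rho$ and a round cone for $|x|\le e^Sr$. Its cost is independent of $S$ and can be taken arbitrarily small.

Let $g$ be any neck that agrees with this one for $|x|\ge e^3r$. If $0\le\lambda\le1/\rho$ and $v$ is an angular solution of $\Delta_gv+\lambda v=0$ in $\{|x|<\rho\}$, then
\[
E_v(\log r+3)^{1/2}\le Cr^{\Lambda^2/(3\Lambda+5)}E_v(\log\rho)^{1/2},
\]
with $C$ independent of $S,g,\lambda,v$.
\end{proposition}

\begin{proof}
Choose consecutive necks $Q_0,\ldots,Q_{\Lambda+1}$ of small total cost. The first goes from the given cone to a good cone and the last goes back to a round cone, by Lemma \ref{lem:slow}. The others are given by Proposition \ref{prop:block}. Center $Q_i$ at $s_i=\log\rho-(2i+1)S$ and use it on $[s_i-S,s_i+S]$.

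Fix $1\le i\le\Lambda$. On the ball $\{s<s_i+S\}$, let $u$ be the function with the boundary values of $v$ which is harmonic for the translate of $Q_i$ alone. It is angular, and $E_u(s_i+S)\le CE_v(s_i+S)$. The two metrics are uniformly comparable, and in this ball they differ only on $\{s<s_i-S\}$.

Test the equations for $u$ and $v$ against $v-u$. The Poincar\'e inequality applies to both $v$ and $v-u$, since they are angular. We obtain
\[
E_{v-u}(s_i+S)^{1/2}\le CE_u(s_i-S)^{1/2}+C\lambda\rho^2E_v(s_i+S)^{1/2}.
\]
By \eqref{eq:decay} and $\lambda\rho^2\le e^{-\Lambda S}$,
\[
E_v(s_i-S)^{1/2}\le Ce^{-\Lambda S}E_v(s_i+S)^{1/2}.
\]
Multiplying these $\Lambda$ estimates gives the factor $Ce^{-\Lambda^2S}$, as required.
\end{proof}

\section{Construction of the Space}\label{sec:construction}

Start with a metric $dy^2+f(y)^2\gamma_0$ on $S^3$, where $0\le y\le y_0$. Take $f$ concave, with $f(y)=a_0y$ near $0$ for some $a_0\in I_*$, and $f(y)=\sin(y_0-y)$ near $y_0$. This metric has $\Ric\ge0$ and is a round cone near the pole $p=\{y=0\}$. We use the coordinate $x=e^s\xi$, with $e^s=f(y)$, near $p$. Fix a small ball $\Omega$ about the opposite pole, on whose closure $\Ric>0$.

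We will change the metric only in $\Omega$ and in the conical chart. The changes in $\Omega$ will stay within a factor of $2$ of the original metric and keep $\Ric>0$ there. In the chart, the metric will have the form \eqref{eq:neck} with $a\in I_*$ and $C_1^{-1}\gamma_0<\gamma_s<C_1\gamma_0$, although $\gamma_s$ need not always have area measure $dA$. Let $\mathcal G$ be the class of such metrics which are smooth with $\Ric\ge0$ away from $p$, and which are round cones near $p$.

Any $g\in\mathcal G$ can be smoothed in an arbitrarily small ball about $p$ by increasing the slope to $1$ as $s$ decreases. By \eqref{eq:ricci}, with $B=0$ and $K_\gamma=1$, this preserves $\Ric\ge0$. All these metrics satisfy \eqref{eq:elliptic} for one constant $C_0$.

\subsection{Writing Polynomials into Eigenfunctions}

\begin{proposition}\label{prop:write}
Let $g\in\mathcal G$, and let $P_1,\ldots,P_n$ be real polynomials vanishing at $0$. For all large $S$, there are a metric $g^S\in\mathcal G$ equal to $g$ outside $\{|x|\le e^{-S}\}$, points $x_1,\ldots,x_n$, and $\kappa>0$ with the following property. Every $L^2$-normalized eigenfunction $u$ of $g^S$, with eigenvalue $\lambda$, satisfies
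\begin{equation}\label{eq:write}
\left|\frac{u(x_i)-u(x_j)}{\kappa}-(P_i-P_j)(\lambda)u(p)\right|\le Ce^{-cS}(1+\lambda)^C.
\end{equation}
The constants $c,C>0$ are independent of $S$ and $u$.
\end{proposition}

We will rely on the following lemma, which solves the linearized problem with compact support.

\begin{lemma}\label{lem:ode}
Let $\alpha>0$ and $c_1,\ldots,c_q>0$, and put $\pi_j(y)=(y+2j-\alpha)(y+2j+1+\alpha)$. The system
\begin{equation}\label{eq:ode}
\pi_j(\partial_s)\psi_j=\psi_{j-1}-c_j\dot\beta\qquad(1\le j\le q),\qquad\psi_0=0,
\end{equation}
has solutions $\beta,\psi_1,\ldots,\psi_q\in C_c^\infty(-1,1)$ with any prescribed values $\psi_1(0),\ldots,\psi_q(0)$. They can be chosen to depend linearly on these values.
\end{lemma}

\begin{proof}
Define polynomials by $\Pi_0=0$ and $\Pi_j=\Pi_{j-1}-c_j\pi_1\cdots\pi_{j-1}$. For any $\zeta\in C_c^\infty(-1,1)$, the functions
\[
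\beta=(\pi_1\cdots\pi_q)(\partial_s)\zeta,\qquad\psi_j=(\Pi_j\pi_{j+1}\cdots\pi_q)(\partial_s)\dot\zeta
\]
solve \eqref{eq:ode}. Any finite jet of $\dot\zeta$ at $0$ can be prescribed. It therefore suffices to show that the rational functions $\Pi_j/(\pi_1\cdots\pi_j)$ are linearly independent.

At $y_j=-1-\alpha-2j$, we have $\pi_j(y_j)=0$ and $\pi_i(y_j)>0$ for $i<j$. Hence $\Pi_j(y_j)<0$. So the $j$-th function has a pole at $y_j$, and the earlier ones do not.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:write}]
Let $q\ge1$ bound the degrees of the $P_i$. Choose $\Lambda$ with $\Lambda^2/(3\Lambda+5)\ge4q+6$, and insert the neck of Proposition \ref{prop:screen} into the round cone at $p$. Let $a$ be its inner slope, and set
\[
\kappa=r^{4q+3},\qquad\delta=r^{2q+2}.
\]
Choose distinct points $\xi_1,\ldots,\xi_n\in S^2$, and let $x_i=r\xi_i$. Linear combinations of nonconstant spherical harmonics take arbitrary values at the $\xi_i$. Thus there are finitely many such harmonics $Y$, and polynomials $P_Y$ of degree at most $q$ vanishing at $0$, with
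\[
P_i=\sum_YY(\xi_i)P_Y.
\]

\emph{The metric.} For local computations we rescale by $1/r$, so that the sphere $\{|x|=r\}$ is $\{s=0\}$ and the eigenvalue becomes $\lambda r^2$. Put $\omega=-\lambda r^2/a^2$ and $c_j=2j/(2j+1)!$.

For each $Y$, apply Lemma \ref{lem:ode} with $\alpha$ equal to the exponent of $Y$ on the cone $(a,\gamma_0)$. Prescribe the values so that
\begin{equation}\label{eq:values}
\sum_{j=1}^q\omega^j\psi_{Y,j}(0)=\kappa P_Y(\lambda)\quad\text{identically in }\lambda.
\end{equation}
These values are $O(\kappa r^{-2q})$. Hence $\beta_Y$ and $\psi_{Y,j}$ are $O(r^{2q+3})$ in every fixed $C^l$ norm. Put $w=\sum_Y\beta_Y(s)Y$.

Let $g^0$ be obtained by replacing the slope $a$ behind the screen with $a+\delta\chi(s)$. Let $g^S$ be obtained from $g^0$ by replacing $\gamma_0$ with $e^w\gamma_0$. By \eqref{eq:ricci}, the rescaled $g^0$ has $\Ric\ge c\delta$ on $|s|\le1$. Since $\|w\|_{C^2}=O(r\delta)$, we have $g^S\in\mathcal G$ for large $S$.

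\emph{Large eigenvalues.} If $\lambda>1/\rho$, then \eqref{eq:write} follows from \eqref{eq:DGN}, because $1/\kappa$ is a fixed power of $1/\rho$. Assume from now on that $\lambda\le1/\rho$. We write $O_\lambda(\cdot)$ for bounds that allow a factor $C(1+\lambda)^C$.

\emph{The effect of the screen.} Before rescaling, consider the ball $\mathcal B=\{|x|<\rho\}$. Since $\lambda\rho^2\le\rho$, the Dirichlet problems for $-\Delta-\lambda$ on $\mathcal B$ are uniformly coercive. Let $u^0$ solve $\Delta_{g^0}u^0+\lambda u^0=0$ in $\mathcal B$, with the boundary values of $u$. Its energy is $O_\lambda(1)$. Decompose
\[
u^0=bR+v,
\]
where $R$ is the radial solution with $R(p)=1$ and $v$ is angular.

The radial equation gives $R=1+O(\lambda|x|^2)$ on $\mathcal B$. Averaging over $\partial\mathcal B$ and using \eqref{eq:DGN}, we find
\begin{equation}\label{eq:b}
b=u(p)+O_\lambda(\rho^\vartheta).
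\end{equation}
After rescaling, Proposition \ref{prop:screen}, the Poincar\'e inequality and interior estimates give
\begin{equation}\label{eq:v}
\|v\|_{C^2(\{|s|\le1\})}=O_\lambda(r^{4q+5}).
\end{equation}

\emph{The effect of $w$.} For constant slope $a$ and cross-section $e^w\gamma_0$, the rescaled eigenvalue equation is
\[
\bigl(\partial_s^2+(1+\dot w)\partial_s+a^{-2}e^{-w}\Delta_{\gamma_0}-\omega e^{2s}\bigr)u=0.
\]
When $w=0$, its regular radial solution is $\sum_{j\ge0}\omega^je^{2js}/(2j+1)!$. The slope of $g^0$ differs from $a$ by $O(\delta)$ on $\{s\le2\}$, so
\[
\dot R=\sum_{j\ge1}c_j\omega^je^{2js}+O(\delta)\quad\text{for }|s|\le1.
\]
Define
\[
\Psi=\sum_YY\sum_{j=1}^q\omega^je^{2js}\psi_{Y,j}(s),\qquad F=(\Delta_{g^S}+\lambda r^2)(u^0+b\Psi).
\]
The function $F$ is supported in $|s|\le1$. The system \eqref{eq:ode} says exactly that the terms of first order in $(w,\Psi)$ cancel through degree $q$ in $\omega$. Three kinds of terms remain:
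\begin{itemize}
\item terms of degree greater than $q$ in $\omega$, of size $O_\lambda(|\omega|^{q+1}r^{2q+3})$;
\item products of $\delta$ or $w$ with $w$ or $\Psi$, including derivatives, of size $O_\lambda(\delta r^{2q+3})$;
\item the term $(\Delta_{g^S}-\Delta_{g^0})v$, which is controlled by \eqref{eq:v}.
\end{itemize}
Therefore $\|F\|_\infty=O_\lambda(r^{4q+5})$.

The error $e=u-u^0-b\Psi$ vanishes on $\partial\mathcal B$ and solves $(\Delta_{g^S}+\lambda r^2)e=-F$. Coercivity and Hardy's inequality $\int e^2/|x|^2\le C\int|\nabla e|^2$ bound its $L^2$ norm on $\{|s|\le2\}$ by $C\|F\|_\infty$. The constant does not depend on the rescaled radius of $\mathcal B$. Interior estimates then give $|e|=O_\lambda(r^{4q+5})$ on $\{s=0\}$.

By \eqref{eq:values}, $\Psi(x_i)=\kappa P_i(\lambda)$. Since $R$ is constant on $\{s=0\}$, we conclude that
\[
u(x_i)-u(x_j)=\kappa b\,(P_i-P_j)(\lambda)+O_\lambda(\kappa r^2).
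\]
Together with \eqref{eq:b}, this proves \eqref{eq:write}.
\end{proof}

\subsection{Passing to the Limit}

For polynomials to reach each coordinate of $\Phi_t$, the eigenvalues must be simple and the eigenfunctions must not vanish at $p$.

\begin{lemma}\label{lem:generic}
Given $g\in\mathcal G$ and $m\in\mathbb N$, an arbitrarily small smooth perturbation supported in $\Omega$ arranges that
\begin{equation}\label{eq:generic}
\lambda_1<\cdots<\lambda_{m+1}\qquad\text{and}\qquad\varphi_l(p)\ne0\quad(l\le m).
\end{equation}
\end{lemma}

\begin{proof}
The splitting argument of Section \ref{sec:necks} gives the first condition. Suppose that $\varphi_l(p)=0$ for some $1\le l\le m$, and put
\[
G=\sum_{i\ge0,\ i\ne l}\frac{\varphi_i(p)}{\lambda_i-\lambda_l}\varphi_i.
\]
The series converges in $L^2$, since in dimension three evaluation at $p$ is continuous on the domain of $\Delta$. We have $(-\Delta-\lambda_l)G=\delta_p$, so $G$ is a nonconstant solution of the eigenvalue equation away from $p$.

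Under the perturbation $ge^{\eps\Theta}$, with $\Theta$ trace-free and supported in $\Omega$, the derivative of $\varphi_l(p)$ is $\int\langle\Theta\nabla\varphi_l,\nabla G\rangle$. By \eqref{eq:tracefree}, this is nonzero for some $\Theta$. The conditions in \eqref{eq:generic} are open, so we may treat the indices one at a time.
\end{proof}

We fix signs by requiring $\varphi_l(p)>0$ whenever this value is nonzero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal Z_m$ be the finite set of sequences supported in $\{1,\ldots,m\}$ with entries in $m^{-2}\mathbb Z\cap[-m,m]$. We construct metrics $g_m\in\mathcal G$ inductively, beginning with the metric fixed at the start of this section.

First perturb $g_{m-1}$ so that \eqref{eq:generic} holds. For the perturbed metric, the measure
\[
\sum_{l\ge1}\lambda_l^2e^{-2\lambda_l/m}\varphi_l(p)^2\,\delta_{\lambda_l}
\]
has a finite exponential moment by \eqref{eq:DGN}. Polynomials are therefore dense in its $L^2$ space. Given $z\in\mathcal Z_m$, approximate the function which equals $z_l/(\lambda_l\varphi_l(p))$ at $\lambda_l$ for $l\le m$ and vanishes elsewhere. Multiplying the approximation by $\lambda$ gives a polynomial $P_z$ with $P_z(0)=0$ and
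\begin{equation}\label{eq:approx}
\sum_{l\ge1}e^{-2\lambda_l/m}\bigl(P_z(\lambda_l)\varphi_l(p)-z_l\bigr)^2<\frac1{9m^2}.
\end{equation}

Apply Proposition \ref{prop:write} to these polynomials. By spectral continuity and \eqref{eq:DGN}, both \eqref{eq:generic} and \eqref{eq:approx} remain true for $g^S$ when $S$ is large. Square \eqref{eq:write}, multiply by $e^{-2\lambda_l/m}$ and sum over $l$. By \eqref{eq:DGN}, the sum tends to zero as $S\to\infty$. For large $S$ we thus obtain a metric $g_m=g^S$, points $x_z^m$ and a number $\kappa_m>0$ with
\begin{equation}\label{eq:stage}
\left\|\frac{\Phi_{1/m}(x_z^m)-\Phi_{1/m}(x_{z'}^m)}{\kappa_m}-A_{1/m}(z-z')\right\|<\frac1m\qquad(z,z'\in\mathcal Z_m).
\end{equation}

Keep these points and $\kappa_m$ fixed. The left side of \eqref{eq:stage} does not depend on the choice of eigenfunctions with index greater than $m$. By spectral continuity, \eqref{eq:generic} and \eqref{eq:stage} hold on a closed $L^1$ ball about $g_m$, among metrics satisfying \eqref{eq:elliptic}.

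Every later step can be made arbitrarily small in $L^1$. We choose the steps small enough to remain in all the earlier balls. We also choose the $m$-th perturbation in $\Omega$ smaller than $2^{-m}$ in $C^m$, and the $m$-th value of $S$ larger than $m$. Then $g_m$ converges smoothly away from $p$ to a metric $g$, which satisfies \eqref{eq:elliptic} and has $\Ric\ge0$ there. It also satisfies \eqref{eq:generic} and \eqref{eq:stage} for every $m$.

Smooth each $g_m$ in a ball about $p$ whose radius tends to zero. The resulting metrics have $\Ric\ge0$, satisfy \eqref{eq:elliptic}, and converge to $g$ locally uniformly away from $p$. Their distance functions therefore converge uniformly and their volume measures converge. This proves the first part.

For the second part, the eigenvalues of $g$ are simple by \eqref{eq:generic}. Given finitely supported $z_i$, choose $z_i^m\in\mathcal Z_m$ converging to $z_i$ in $\ell^2$, and put $x_i^m=x^m_{z_i^m}$. For $t\ge1/m$, applying the contraction $A_{t-1/m}$ shows that \eqref{eq:stage} also holds at time $t$. Letting $m\to\infty$ completes the proof.
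\end{proof}

\end{document}
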